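\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\tr}{tr}

\title{Security of Flow Model Encryption by Double Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu, Du and Yuan encrypt a data set by applying a secret orthogonal matrix to its features under a flow model. They bound the probability of recovering this matrix through a reduction to hypothesis testing. We prove their bound, in a two-sided form, from the definition of total variation and one exchange of integrals. We also prove a fact about the volume of balls that their argument assumes. It holds in every dimension $m\ge3$. For $m\le2$ it can fail, and the bound then needs a correction, which the same proof supplies.
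\end{abstract}

\section{Introduction}
The owner of a data set often needs someone else to train a model on it. Wu, Du and Yuan~\cite{wu} let the owner map the data to nearly Gaussian features, multiply them by a secret orthogonal matrix, and map them back. Their main theorem says that an adversary lands in the ball of volume $\theta$ around this key with probability at most $\theta+\varepsilon$. Here $\varepsilon$ is the total variation distance between the rotated sample and a Gaussian sample.

Their proof first treats exactly Gaussian features. It then sets up a testing problem with a hidden bit, turns the adversary into a test, computes the accuracy of that test, and invokes the formula for the Bayes risk of binary testing.

All of these steps can be dropped. Let $W_a$ be the set of observations on which the adversary wins if the key is $a$. Three remarks make up the proof:
\begin{itemize}
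\item \textbf{True measure:} the probability of $W_a$ under the key $a$, averaged over $a$, is the success probability.
\item \textbf{Gaussian measure:} every observation lies in $W_a$ for a fraction $\theta$ of the keys, so the Gaussian measure of $W_a$ averages to $\theta$.
\item \textbf{Comparison:} for each $a$, these two measures of $W_a$ differ by at most $\varepsilon$, by the definition of $\varepsilon$.
\end{itemize}
Section~\ref{sec:general} writes this out.

Both proofs need the ball to have volume exactly $\theta$, while its definition only gives volume at least $\theta$. This point is not addressed in~\cite{wu}. We settle it in Section~\ref{sec:fixed}, which a reader who grants it may skip.

\section{Related Work}
The closest work is the original proof~\cite{wu}, the only one we know that was written for this theorem. The scheme, the upper bound and the Gaussian reference measure are due to its authors, and the sets $W_a$ are the acceptance regions of their test.

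Comparing an estimator with its behaviour under a reference measure is a standard idea, and we do not claim it. It underlies the meta-converse of Polyanskiy, Poor and Verd\'u~\cite{ppv} and modern forms of Fano's inequality. Once the volume of the ball is known, the theorem also follows from the total variation case of Chen, Guntuboyina and Zhang~\cite[Lemma~3.3]{cgz}, or of Gerchinovitz, M\'enard and Stoltz~\cite[Eq.~(8)]{gms}. These results cover all $f$-divergences. They reduce to Bernoulli distributions by the data processing inequality, together with a formula for the divergence of joint laws in~\cite{cgz} and joint convexity in~\cite{gms}. Our argument is the elementary core of this method for total variation, and uses none of those tools.

In privacy, Balle, Cherubin and Hayes~\cite{bch} likewise measure a reconstruction attack against the best guess made without seeing the release.

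\section{Preliminaries}
The setting is that of~\cite{wu}. The private data $s_1,\dots,s_n\in\mathbb R^m$ are drawn independently from a distribution $\mathcal D$. All sets and maps are measurable. We write $U$ for the group of $m\times m$ orthogonal matrices and $v$ for its uniform (Haar) probability measure.

\subsection{Total variation distance}
\begin{definition}[Total variation distance]
For probability measures $P,Q$ on one space, $\delta(P,Q)\triangleq\sup_W|P(W)-Q(W)|$.
\end{definition}

\subsection{Flow model and encryption algorithm}
A flow model is a bijection $f$ of $\mathbb R^m$. The features $x_i=f(s_i)$ form the columns of a matrix $X\in\mathbb R^{m\times n}$. The algorithm draws a key $A\sim v$ independently of the data and releases $f^{-1}(Ax_i)$ for each $i$.

\begin{definition}[Feature distributions]
Let $\mathcal G_g$ be the law of $x_i$, let $\mathcal H_0\triangleq\mathcal N(0,I_m)$, and let $\mathcal H_1$ be the law of $Ax_i$ given the key.
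\end{definition}

As in the proof in~\cite{wu}, the flow is fixed and $\mathcal H_1$ is conditional on the key. Section~\ref{sec:trained} returns to both conventions. To display the key, we write $P_a$ for the law of $aX$, so that $\mathcal H_1^n=P_a$ when $A=a$. We also put $Q=\mathcal H_0^n$. The bijection $y\mapsto ay$ preserves $Q$ and carries $\mathcal G_g^n$ to $P_a$. Hence
\begin{equation}\label{eq:eps}
\varepsilon\triangleq\delta(\mathcal H_0^n,\mathcal H_1^n)=\delta(Q,P_a)
\end{equation}
is the same number for all $a\in U$.

\subsection{Adversary and orthogonal matrix}
A strong adversary knows $\mathcal D$, $f$ and the released data, and has no computational limits. Since $f$ is a known bijection, seeing the released data amounts to seeing $AX$. This gives the following formal description.

\begin{definition}[Strong adversary]
A strong adversary outputs $\tilde A=\phi(AX,\omega)\in U$. The map $\phi$ is arbitrary and may depend on $\mathcal D$ and $f$. The coins $\omega$ are independent of $(A,X)$.
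\end{definition}

Let $\mathcal B_r(a)\triangleq\{M\in U:\|M-a\|_F\le r\}$. Since $\mathcal B_r(a)=a\mathcal B_r(I)$, the volume $F(r)\triangleq v(\mathcal B_r(a))$ does not depend on the centre. It is the distribution function of $\|A-I\|_F$, so it is right-continuous.

\begin{definition}[Successful recovery]
For $\theta\in(0,1]$, let $r_\theta\triangleq\min\{r:F(r)\ge\theta\}$. The adversary succeeds with tolerance $\theta$ if $\|\tilde A-A\|_F\le r_\theta$.
\end{definition}

\section{Main Theorem}
We state the result, treat a fixed guess in Section~\ref{sec:fixed}, and treat all adversaries in Section~\ref{sec:general}.

\begin{theorem}[Main Theorem]\label{thm:main}
Let $m\ge3$, $n\ge1$ and $\theta\in(0,1]$. If a strong adversary succeeds with tolerance $\theta$ with probability $p$, then
\[
|p-\theta|\le\delta(\mathcal H_0^n,\mathcal H_1^n).
\]
For $m\le2$, the same holds with $F(r_\theta)$ in place of $\theta$ on the left.
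\end{theorem}

The upper bound $p\le\delta(\mathcal H_0^n,\mathcal H_1^n)+\theta$ is Theorem~1 of~\cite{wu}. The term $\theta$ is what a fixed guess achieves, and the other term limits how much the data can change this. The statement in~\cite{wu} has no condition on $m$. Section~\ref{sec:low} shows that it is false for some $\theta$ when $m\le2$, and that Theorem~\ref{thm:main} gives it for every pair $(m,\theta)$ for which it is true.

The corollary in~\cite{wu} follows as well. Replace the factors of $\mathcal H_0^n$ by $\mathcal H_1$ one at a time. By Fubini's theorem, each replacement changes the measure of any set by at most $\delta(\mathcal H_0,\mathcal H_1)$.

\begin{corollary}
For $m\ge3$, we have $|p-\theta|\le n\,\delta(\mathcal H_0,\mathcal H_1)$.
\end{corollary}

\subsection{Proof for a fixed guess}\label{sec:fixed}
A fixed guess $M$ wins exactly for the keys in $\mathcal B_{r_\theta}(M)$, a set of volume $F(r_\theta)$.

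\begin{lemma}\label{lem:vol}
If $m\ge3$, then $F(r_\theta)=\theta$.
\end{lemma}
\begin{proof}
We have $F(r)<\theta\le F(r_\theta)$ for $r<r_\theta$, so it suffices that $F$ has no jumps. Since $\|A-I\|_F^2=2m-2\tr A$, this follows if, for every real $c$,
\begin{equation}\label{eq:chain}
\mathbb P[\tr A=c]\le\mathbb P[A_{11}+A_{22}=0]\le\mathbb P[A_{11}=0]=0.
\end{equation}
The equality holds because the first column of $A$ is uniform on the sphere. For the inequalities, rotate two rows of $A$ by an independent uniform angle $t$, which preserves the law of $A$. Rotating rows $1,2$ turns $\tr A-c$ into
\[
(A_{11}+A_{22})\cos t+(A_{12}-A_{21})\sin t+\textstyle\sum_{i\ge3}A_{ii}-c.
\]
Unless $A_{11}+A_{22}=0$, this vanishes for at most two angles, which gives the first inequality. Rotating rows $2,3$ turns $A_{11}+A_{22}$ into $A_{11}+A_{22}\cos t-A_{32}\sin t$. Unless $A_{11}=0$, this vanishes for at most two angles, which gives the second.
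\end{proof}

\subsection{Proof of the general case}\label{sec:general}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $p$ is an average over the coins, it suffices to treat a deterministic $\phi$. Put $W_a\triangleq\{y\in\mathbb R^{m\times n}:\|\phi(y)-a\|_F\le r_\theta\}$. Conditioning on the key in the first line, and exchanging the integrals in the second, we get
\begin{align*}
\int_U P_a(W_a)\,dv(a)&=p,\\
\int_U Q(W_a)\,dv(a)&=\int v\bigl(\mathcal B_{r_\theta}(\phi(y))\bigr)\,dQ(y)=F(r_\theta).
\end{align*}
By~\eqref{eq:eps}, the integrands on the left differ by at most $\varepsilon$. Thus $|p-F(r_\theta)|\le\varepsilon$, and $F(r_\theta)=\theta$ for $m\ge3$ by Lemma~\ref{lem:vol}.
\end{proof}

\section{Applications}
The proof is now complete. We use it to determine the scope of the original statement.

\subsection{Dimensions one and two}\label{sec:low}
For Gaussian features $\varepsilon=0$, so every adversary has $p=F(r_\theta)$. The bound $p\le\varepsilon+\theta$ therefore holds for all feature distributions if and only if $F(r_\theta)=\theta$. In particular, no proof of that bound can avoid the content of Lemma~\ref{lem:vol}.

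For $m=1$ we have $U=\{\pm1\}$, and $\theta=3/4$ gives $F(r_\theta)=1$. For $m=2$, the reflections have total volume $1/2$ and trace zero, so they all lie at distance $2$ from $I$. The matrices at smaller distance are the rotations with positive trace, which have volume $1/4$. Thus $\theta=1/2$ gives $r_\theta=2$, and a fixed guess wins with probability $3/4$.

\subsection{Flows trained on the private data}\label{sec:trained}
Let $m\ge3$. The proof did not use independence of the columns of $X$, and it works for any probability measure $Q$ invariant under the maps $y\mapsto ay$. Suppose that $f$ is trained on the private data before the key is drawn, and let $\mu_f$ be the conditional law of $X$ given the parameters of $f$. Applying the proof conditionally and averaging gives
\[
|p-\theta|\le\mathbb E\,\delta(Q,\mu_f).
\]

The conditional law is needed here. Let $\mathcal D=\mathcal H_0$, and let training return an orthogonal map $f$ with $f(s_1)=\|s_1\|e_1$. This flow carries $\mathcal D$ exactly to $\mathcal H_0$, yet $Ax_1$ reveals the first column of $A$. Any orthogonal matrix with that first column is within $2\sqrt{m-1}$ of $A$. So the adversary always wins when $F(2\sqrt{m-1})<\theta<1$. Such $\theta$ exist because $\mathcal B_{2\sqrt{m-1}}(I)$ misses a neighbourhood of $-I$.

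The same attack shows that $\mathcal H_1$ cannot be averaged over the key. If $x_i=\|z_i\|e_1$ with $z_i\sim\mathcal H_0$, then the averaged law of $Ax_i$ is $\mathcal H_0$, but the first column of $A$ is again revealed.

\section{Conclusion}
The security bound of Wu, Du and Yuan follows from measuring the adversary's winning sets in two ways and averaging over the key. No testing problem, Bayes risk formula or separate Gaussian case is needed. The bound holds as stated for $m\ge3$, and in every dimension once $\theta$ is replaced by the actual volume of the ball.

\begin{thebibliography}{9}
\bibitem{bch} B.~Balle, G.~Cherubin and J.~Hayes. Reconstructing training data with informed adversaries. \emph{IEEE Symposium on Security and Privacy}, 2022. arXiv:2201.04845.

\bibitem{cgz} X.~Chen, A.~Guntuboyina and Y.~Zhang. On Bayes risk lower bounds. \emph{Journal of Machine Learning Research}, 17(218):1--58, 2016. Numbering as in arXiv:1410.0503.

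\bibitem{gms} S.~Gerchinovitz, P.~M\'enard and G.~Stoltz. Fano's inequality for random variables. \emph{Statistical Science}, 35(2), 2020. Numbering as in arXiv:1702.05985.

\bibitem{ppv} Y.~Polyanskiy, H.~V.~Poor and S.~Verd\'u. Channel coding rate in the finite blocklength regime. \emph{IEEE Transactions on Information Theory}, 56(5):2307--2359, 2010.

\bibitem{wu} C.~Wu, C.~Du and Y.~Yuan. Secure data sharing with flow model. arXiv:2009.11762, 2020.
\end{thebibliography}

\end{document}
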